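# On the convergence of nonstationary multisplitting iterations for positive definite matrices: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai's convergence theorem for the parallel nonstationary multisplitting method is reconsidered. It concerns symmetric positive definite systems, with a uniform definiteness condition on the splittings and a descent condition on the weights. As printed, the theorem is false, because it does not restrict the growth of the splitting matrices. Under the same two conditions, an explicit error estimate is derived from a single chain of inequalities. This gives linear convergence when the splitting matrices are bounded, and convergence under a weaker growth condition that is shown to be sharp. The weights may be nonscalar and have negative entries, and the original upper bound on the numbers of local iterations is not needed.

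*MSC:* 65F10; 65Y05

*Keywords:* Linear system; Matrix multisplitting; Nonstationary iteration; Energy norm; Convergence rate

## 1. Introduction

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{symmetric positive definite},\quad x,b\in\mathbb R^n, \tag{1}$$

whose solution $x^*$ is to be computed on $K$ processors. A multisplitting of $A$, in the sense of O'Leary and White [6], consists of splittings $A=B_k-C_k$ $(k=1,\dots,K)$ with $B_k$ nonsingular, together with nonnegative diagonal matrices $E_k$ that sum to $I$. It defines the iteration

$$x^{p+1}=\sum_{k=1}^K E_kB_k^{-1}(C_kx^p+b),\qquad p=0,1,2,\dots, \tag{2}$$

whose $K$ terms can be evaluated in parallel. Bru et al. [2] let each processor take several local steps before the results are combined. Castel et al. [3] analyzed such nonstationary methods for Hermitian positive definite matrices.

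Bai [1, Theorem 3.1] also allowed the splittings and weights to change with $p$, and replaced nonnegativity of the weights by a descent condition. His argument sums the decrease of a quadratic function over the local steps and applies the Cauchy–Schwarz inequality, using a bound on the number of these steps. It then shows by contradiction that the iterates are bounded, and examines their accumulation points along nested subsequences. A related analysis for symmetric linear complementarity problems had been given in [5].

In this paper we first show that Bai's theorem is false as printed, so that some further hypothesis is unavoidable. We then give a short proof of its conclusion when the splitting matrices are bounded or, more generally, grow slowly enough. None of the four steps just listed is needed, and the proof yields a rate. Finally, we show that the printed theorem is valid for a given family of splittings exactly when that family is bounded.

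The tools are classical. The energy identity in our proof, which is also used in [1], underlies the Householder–John theorem on P-regular splittings; see [7]. Contraction in the energy norm is the usual argument for fixed splittings with nonnegative scalar weights; see [3] and the proof of [8, Theorem 3.4]. Combining a decrease estimate with a bound on the error in terms of the step is standard for descent methods [4]. Our contribution is to apply this combination to each local step in Bai's setting, and to identify the missing hypothesis. No result of these works is assumed below.

## 2. The nonstationary multisplitting method

For $p\in N_0=\{0,1,2,\dots\}$ and $k=1,\dots,K$, let $A=B_{p,k}-C_{p,k}$ with $B_{p,k}$ nonsingular, and let $\mu_{p,k}$ be a positive integer. Let $E_{p,k}$ be diagonal matrices, with entries of either sign, such that $\sum_{k=1}^KE_{p,k}=I$.

**Method 2.1** (*Bai* [1]). Given $x^0\in\mathbb R^n$, do the following for $p=0,1,2,\dots$.

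1. For each $k$, start from $x^{p,k,0}=x^p$ and solve
$$B_{p,k}x^{p,k,\mu}=C_{p,k}x^{p,k,\mu-1}+b,\qquad \mu=1,\dots,\mu_{p,k}.$$
Denote the last of these vectors by $x^{p+1,k}$.
2. Form $x^{p+1}=\sum_{k=1}^KE_{p,k}x^{p+1,k}$.

In [1] the iteration stops if $x^{p+1}=x^p$. We shall see that under the hypotheses below this happens only at $x^*$, so the stopping test does not affect the analysis.

Write $\lambda$ for the smallest eigenvalue of $A$, and put $\|v\|_A^2=v^{\mathrm T}Av$ and $f(x)=\frac12x^{\mathrm T}Ax-x^{\mathrm T}b$. Since $b=Ax^*$,

$$f(x)-f(x^*)=\tfrac12\|x-x^*\|_A^2. \tag{3}$$

The two hypotheses of [1, Theorem 3.1] on the multisplittings are:

**(a)** there is a constant $c>0$ such that $v^{\mathrm T}(B_{p,k}+C_{p,k})v\ge c\|v\|_2^2$ for all $v$, $p$ and $k$;

**(b)** $f(x^{p+1})\le\max_{1\le k\le K}f(x^{p+1,k})$ for all $p$.

Uniform positive definiteness is defined in [1] for symmetric matrices, but we do not require symmetry in (a). By convexity of $f$, condition (b) holds in particular when the weights are nonnegative multiples of $I$.

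The theorem in [1] asserts that (a) and (b) imply $x^p\to x^*$ whenever the $\mu_{p,k}$ are uniformly bounded. The following example, in which all matrices are symmetric, disproves this for every system (1).

**Example 2.1.** Take $B_{p,k}=(p+2)^2A$, $E_{p,k}=I/K$ and $\mu_{p,k}=1$. Then $B_{p,k}+C_{p,k}=(2(p+2)^2-1)A$, so (a) holds with $c=7\lambda$. All processors return the same vector, so (b) holds with equality. Step $p$ multiplies the error by $1-(p+2)^{-2}$, whence

$$x^p-x^*=\prod_{j=2}^{p+1}\Bigl(1-\frac1{j^2}\Bigr)(x^0-x^*)=\frac{p+2}{2(p+1)}\,(x^0-x^*).$$

If $x^0\ne x^*$, the stopping test is never met, and $x^p\to\frac12(x^0+x^*)\ne x^*$.

The gap in [1] is in the final passage to the limit. It is shown there that the local increments tend to zero along a subsequence, and it is inferred that the residuals do too. But the residual is $B_{p,k}$ times the increment, so this inference tacitly uses a bound on $B_{p,k}$ along the subsequence.

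## 3. Convergence theory in the energy norm

Condition (b) says that for every $p$ there is an index $k_p$ with $f(x^{p+1})\le f(x^{p+1,k_p})$. Fix any such indices, and set

$$\beta_p=\|B_{p,k_p}\|_2,\qquad \mu_p=\mu_{p,k_p}.$$

The corrected theorem is as follows.

**Theorem 3.1.** *Let $A$ be symmetric positive definite, and let $\{x^p\}$ be generated by Method 2.1 with arbitrary positive integers $\mu_{p,k}$. If* (a) *and* (b) *hold, then $0\le 1-c\lambda/\beta_p^2<1$ and*

$$\|x^{p+1}-x^*\|_A^2\le\Bigl(1-\frac{c\lambda}{\beta_p^2}\Bigr)^{\mu_p}\|x^p-x^*\|_A^2,\qquad p\in N_0. \tag{4}$$

*Consequently, $x^p\to x^*$ provided that*

$$\sum_{p=0}^\infty\frac{\mu_p}{\beta_p^2}=\infty. \tag{5}$$

*In particular, if $\|B_{p,k}\|_2\le\beta$ for all $p$ and $k$, then the convergence is linear:*

$$\|x^p-x^*\|_A^2\le(1-c\lambda/\beta^2)^p\,\|x^0-x^*\|_A^2. \tag{6}$$

**Proof.** Write $B=B_{p,k_p}$ and $C=C_{p,k_p}$, and consider one local step $B\bar x=Cx+b$ from an arbitrary vector $x$. The error $e=x-x^*$ and the increment $d=x-\bar x$ satisfy $Bd=Ax-b=Ae$, and the new error is $e-d$. As $2B-A=B+C$, condition (a) gives

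$$
\begin{aligned}
\|e\|_A^2-\|e-d\|_A^2&=2d^{\mathrm T}Ae-d^{\mathrm T}Ad=d^{\mathrm T}(B+C)d\\
&\ge c\|d\|_2^2\ \ge\ \frac{c}{\beta_p^2}\|Ae\|_2^2\ \ge\ \frac{c\lambda}{\beta_p^2}\|e\|_A^2 .
\end{aligned}\tag{7}
$$

Thus $\|\bar x-x^*\|_A^2\le(1-c\lambda/\beta_p^2)\|x-x^*\|_A^2$, and taking $x\ne x^*$ shows that the factor is nonnegative. Apply this $\mu_p$ times, starting from $x^p$. Since $\|x^{p+1}-x^*\|_A\le\|x^{p+1,k_p}-x^*\|_A$ by (3), we obtain (4). The other two assertions follow by iterating (4), using $(1-c\lambda/\beta_p^2)^{\mu_p}\le\exp(-c\lambda\mu_p/\beta_p^2)$ for the first, and $\mu_p\ge1$, $\beta_p\le\beta$ for the second. $\square$

We remark that (5) holds as soon as $\{\beta_p\}$ has a bounded subsequence. The theorem therefore covers the bound tacitly used in [1], where $k_p$ is an index attaining the maximum in (b). It also needs no additional hypothesis when the splittings are fixed, or are drawn from a finite list. Moreover, since the factor in (4) is less than one, $x^{p+1}=x^p$ forces $x^p=x^*$, after which all iterates equal $x^*$. This justifies our omission of the stopping test.

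If the $B_{p,k}$ are symmetric, (5) can be weakened to

$$\sum_{p=0}^\infty\frac{\mu_p}{\beta_p}=\infty. \tag{8}$$

Indeed, $B=\frac12\bigl((B+C)+A\bigr)$ is then symmetric positive definite, so $\|Bd\|_2^2\le\beta_p\,d^{\mathrm T}Bd$. By (a), we also have $2d^{\mathrm T}Bd\le(1+\|A\|_2/c)\,d^{\mathrm T}(B+C)d$. With $\gamma=2c/(c+\|A\|_2)$, the second line of (7) can thus be replaced by

$$d^{\mathrm T}(B+C)d\ \ge\ \gamma\, d^{\mathrm T}Bd\ \ge\ \frac{\gamma}{\beta_p}\|Ae\|_2^2\ \ge\ \frac{\gamma\lambda}{\beta_p}\|e\|_A^2,$$

and the proof continues as before.

The next example shows that (4), (5) and (8) are sharp.

**Example 3.1.** Let $n=2$, $A=I$, $b=0$ and $x^0\ne0$. Prescribe any real numbers $\beta_p>1$ and any positive integers $\mu_p$, and take $E_{p,k}=I/K$ and $\mu_{p,k}=\mu_p$. In both cases below, $\|B_{p,k}\|_2=\beta_p$, condition (a) holds with $c=\lambda=1$, and (b) holds with equality.

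(i) Let

$$C_{p,k}=\sqrt{\beta_p^2-1}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B_{p,k}=I+C_{p,k}.$$

For every $v$ we have $v^{\mathrm T}C_{p,k}v=0$ and $\|C_{p,k}v\|_2^2=(\beta_p^2-1)\|v\|_2^2$, and hence $\|B_{p,k}v\|_2^2=\beta_p^2\|v\|_2^2$. Therefore

$$\|x^{p+1}\|_2^2=(1-\beta_p^{-2})^{\mu_p}\|x^p\|_2^2,$$

which is equality in (4). A product $\prod_j(1-a_j)$ with $0<a_j<1$ tends to zero exactly when $\sum_ja_j=\infty$. Hence $x^p\to x^*$ if and only if (5) holds.

(ii) Let $B_{p,k}=\beta_pI$ and $C_{p,k}=(\beta_p-1)I$. These matrices are symmetric, and $x^{p+1}=(1-\beta_p^{-1})^{\mu_p}x^p$. Hence $x^p\to x^*$ if and only if (8) holds.

## 4. The necessity of the boundedness condition

The preceding examples use special splittings. We now show that the printed theorem fails for every unbounded family of splittings satisfying (a). Thus Theorem 3.1 covers all families for which that statement is true.

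**Theorem 4.1.** *Let $A$ be symmetric positive definite and let $c>0$. Let $\mathcal B$ be a set of nonsingular matrices such that $v^{\mathrm T}(2B-A)v\ge c\|v\|_2^2$ for all $B\in\mathcal B$ and $v\in\mathbb R^n$. Then the following are equivalent:*

(i) *$\mathcal B$ is bounded;*

(ii) *every sequence generated by Method 2.1 with all $B_{p,k}\in\mathcal B$, with uniformly bounded $\mu_{p,k}$, and satisfying* (b), *converges to $x^*$.*

**Proof.** Theorem 3.1 shows that (i) implies (ii). Conversely, suppose that $B_j\in\mathcal B$ and $\|B_j\|_2\to\infty$, and put $G_j=B_j^{-1}A$. A local step with $B_j$ multiplies the error by $I-G_j$. By (7), $\|I-G_j\|_A\le1$ in the induced norm, and so $\|G_j\|_A\le2$.

Since $\|G_j^{-1}\|_A=\|A^{-1}B_j\|_A\to\infty$, there are vectors $u_j$ with $\|u_j\|_A=1$ and $G_ju_j\to0$. Passing to a subsequence, we may assume that $u_j\to u$, where $\|u\|_A=1$. Then

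$$\|G_ju\|_A\le\|G_ju_j\|_A+2\|u-u_j\|_A\to0 .$$

After passing to a further subsequence and renumbering, we have $\sum_{j\ge0}\|G_ju\|_A\le\frac12$.

Run Method 2.1 from $x^0=x^*+u$ with $B_{p,k}=B_p$, $E_{p,k}=I/K$ and $\mu_{p,k}=1$. Condition (b) holds with equality, and the errors $e^p=x^p-x^*$ satisfy

$$e^{p+1}-u=(I-G_p)(e^p-u)-G_pu,\qquad e^0=u.$$

By induction, $\|e^p-u\|_A\le\sum_{j<p}\|G_ju\|_A\le\frac12$. Hence $\|e^p\|_A\ge\frac12$ for all $p$, and (ii) fails. $\square$

## 5. Conclusion and remarks

For a symmetric positive definite system, conditions (a) and (b) make the energy norm of the error decrease, but they do not force it to zero. The single estimate (7) shows that it does tend to zero under the growth condition (5), and linearly if the splitting matrices are bounded. The bound missing from [1, Theorem 3.1] is therefore one on the splitting matrices, while the bound imposed there on the numbers of local steps can be dropped.

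The proof of Theorem 3.1 uses the weights only through (b), and uses (a) only for the splitting with index $k_p$. It thus applies to any rule for combining the local results that ensures $f(x^{p+1})\le f(x^{p+1,k_p})$, provided that the selected splittings satisfy (a) and (5).
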